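# The Ordinal Strength of Stratification in Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which sets are defined by the stratified higher-order logic programs of Bogaerts et al. (2024) when the Herbrand universe is the set of natural numbers. For $k\ge2$ and $n\ge1$, the programs of order $k$ with $n+1$ strata and no existential predicate variables define exactly the sets that are recursively enumerable in the $\lambda$-th Turing jump, where $\lambda$ is a tower of $k-1$ copies of $\omega$ topped by $n$. Together, these programs exhaust the hyperarithmetical hierarchy below $\varepsilon_0$ and define nothing beyond it. If existential variables of order up to $m\le k-2$ are allowed, the programs capture exactly the first $\lambda$ stages of inductive definitions in $(m+1)$-th order arithmetic, where the tower now has $k-m-1$ copies of $\omega$. The resulting classes form a strict hierarchy, ordered lexicographically by $(m,k,n)$. Finally, for every $m$, we give a program that breaks stratification in one rule, has a two-valued well-founded model and existential variables of order at most $m$, and defines a set that no stratified program with the same bound defines.

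## 1 Introduction

Bogaerts et al. (2024) recently extended the stable model semantics to a higher-order language $\mathcal{HOL}$. They also introduced a class of *stratified* programs and proved that each of them has a two-valued well-founded model. Their definition has a clause with no first-order counterpart: a predicate constant that occurs inside an *argument* must come from a strictly lower stratum. Over finite databases, this restriction costs nothing. At every order $k\ge2$, stratified programs without existential predicate variables express the same queries as arbitrary programs under the well-founded semantics (Charalambidis et al. 2025).

Bogaerts et al. note that function symbols can be added to $\mathcal{HOL}$. For first-order programs with function symbols, the power of stratification is classical: $n+1$ strata reach exactly the level $\Sigma^0_{n+1}$, that is, the sets recursively enumerable (r.e.) in the $n$-th Turing jump $\emptyset^{(n)}$ (Apt and Blair 1990). It is therefore natural to ask what a higher-order stratum is worth, and how much the new clause excludes.

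In this paper we show that the answer is an ordinal. Let
$$\omega_0(n)=n,\qquad \omega_{i+1}(n)=\omega^{\omega_i(n)},\qquad \varepsilon_0=\sup_i\omega_i(1).$$
We work over the universe generated by $0$ and a successor symbol. For $k\ge2$ and $n\ge1$, programs of order $k$ with $n+1$ strata and no existential predicate variables define exactly the sets that are
$$\text{r.e. in }\ \emptyset^{(\omega_{k-1}(n))}.$$
For $k=1$, the same expression gives the level found by Apt and Blair. Our main theorem also allows existential variables of any order $m\le k-2$, in which case the ordinal is $\omega_{k-m-1}(n)$.

The main idea is that, because of the clause on arguments, a stratum can iterate only operations that are already completely defined. On ordinals, an additional stratum then acts as multiplication by $\omega$, and an additional order acts as exponentiation. The upper bound adapts the normalization method of Tait (1965) to unfoldings of logic programs. The matching lower bound uses linear programs in which no predicate constant is negated.

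These bounds limit what any program transformation can achieve over the natural numbers. In the range $k\ge m+2$ and $n\ge1$, no stratum can be saved in general, and no number of additional strata makes up for the loss of one order. Moreover, the grounded extension of an argumentation framework, which Bogaerts et al. define with one recursive rule, has no stratified definition without existential predicate variables, at any order.

Section 2 gives an example, and Sections 3 and 4 state the main theorem. Sections 5 and 6 establish its two directions, and Section 7 derives its consequences. The proofs are in the appendices.

## 2 A Motivating Example

An oracle machine can be simulated by rules that pass an oracle `P` around unchanged and consult it through the literals `P Y` and `~(P Y)`. These literals contain no predicate constants. Hence one stratum suffices for a predicate `jump` such that `jump P` denotes the Turing jump of `P`. Listing 1 adds a second stratum.

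*Listing 1. All finite jumps in two strata.*
```
% iter P N is the N-th jump of P
iter P N X :- N = 0, P X.
iter P N X :- N = s(M), iter (jump P) M X.
```

Applied to the empty set, `iter` yields $\emptyset^{(\omega)}$, which no stratified first-order program defines. A third stratum can iterate `iter`, with its last two arguments coded as a pair, and so reach $\emptyset^{(\omega^2)}$.

At order three, the operation being iterated can be a variable. One predicate then turns an operation that performs $\alpha$ jumps into one that performs $\alpha\cdot\omega$ jumps. Iterating this predicate reaches $\emptyset^{(\omega^\omega)}$ in two strata. We will show that these constructions are optimal.

## 3 Stratified $\mathcal{HOL}$ Programs over the Natural Numbers

In this section we recall the language of Bogaerts et al. (2024), extended with one function symbol. Predicate types $\pi$ and argument types $\rho$ are given by $\pi:=o\mid\rho\to\pi$ and $\rho:=\iota\mid\pi$. The type $\iota$ has *order* $0$. The order of $\rho_1\to\cdots\to\rho_a\to o$ is $1+\max_i\mathrm{ord}(\rho_i)$, so $o$ has order $1$.

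*Individual terms* are built from individual variables, the constant $0$ and the unary symbol $s$. *Predicate terms* have the form $h\,\bar t$, where the *head symbol* $h$ is a predicate variable or constant and $\bar t$ is a possibly empty tuple of terms of suitable types. An *atom* is a term of type $o$. A *literal* is an atom $A$, a negated atom ${\sim}A$, or an equality $t\approx t'$ of individual terms. A *rule* has the form $p\,\bar R\leftarrow\bar L$, where $p\,\bar R$ is an atom, $p$ is a predicate constant, $\bar R$ consists of distinct variables, and $\bar L$ is a finite list of literals. A *program* is a finite set of rules. From now on, "constant" means predicate constant.

**Definition 3.1.** A program has *order* at most $k$ if its constants have order at most $k$ and its variables have order less than $k$. A variable of a rule is *existential* if it does not occur in the head. A program has *quantifier order* at most $m$ if its existential variables have order at most $m$. Following Wadge (1991), we call programs of quantifier order $0$ *definitional*.

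**Definition 3.2** (Bogaerts et al. 2024). A program is *stratified* if each constant $p$ can be assigned a number $S(p)$, its *stratum*, so that for every constant $q$ in the body of a rule for $p$:

- **(S1)** $S(q)\le S(p)$;
- **(S2)** $S(q)<S(p)$ if $q$ occurs in a negated atom;
- **(S3)** $S(q)<S(p)$ if $q$ occurs in the argument of an application.

Thus a constant of stratum $S(p)$ can occur in such a body only as the head symbol of a positive literal. We call these literals *recursive*.

We let $[\![\iota]\!]=\mathbb N$ and $[\![o]\!]=\{\mathit{false},\mathit{true}\}$, and let $[\![\rho\to\pi]\!]$ be the full function space. Elements of predicate types are viewed as relations, ordered by inclusion. An *interpretation* assigns a relation to every constant.

A pair of interpretations $I\le J$ specifies the tuples that certainly hold and those that possibly hold. In evaluating a body at such a pair, variables range over two-valued objects and the connectives follow Kleene's tables. An application to a partial argument retains the truth values on which all two-valued completions of the argument agree. The pair $A_{\mathsf P}(I,J)$ consists of the heads that have a certainly true body and those that have a possibly true body.

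The operator $A_{\mathsf P}$ is monotone in the precision order, in which $(I,J)\preceq(I',J')$ means $I\le I'\le J'\le J$ (Bogaerts et al. 2024, Lemma 6.1; the proof does not depend on the universe). A *three-valued stable model* is a pair with $I=\mathrm{lfp}\,A_{\mathsf P}(\cdot,J)_1$ and $J=\mathrm{lfp}\,A_{\mathsf P}(I,\cdot)_2$, where the fixpoints are taken below $J$ and above $I$, respectively. There is always a $\preceq$-least one, the *well-founded model* (Denecker et al. 2004).

The next proposition is essentially Theorems 7.3 and 7.4 of Bogaerts et al., in the form that we need.

**Proposition 3.1.** *A stratified program has exactly one three-valued stable model, and it is two-valued. Call it $M$. The part of $M$ in stratum $j$ is $\bigcup_{i<\omega}T_j^i(\emptyset)$, where $T_j$ is the immediate consequence operator of stratum $j$ with the lower strata fixed as in $M$.*

A program *defines* $W\subseteq\mathbb N$ if its well-founded model is two-valued and assigns $W$ to some constant of type $\iota\to o$.

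**Definition 3.3.** $\mathrm{Str}(m,k,n)$ is the class of sets defined by stratified programs of quantifier order at most $m$ and order at most $k$, with strata among $1,\dots,n+1$.

## 4 Stages of Inductive Definitions and the Main Theorem

We measure programs by the length of the inductions that they can carry out. Consider the many-sorted structure with a sort $[\![\rho]\!]$ for every type of order at most $m$. Its relations are application and the relation $z=x\cdot y+u$ on $\mathbb N$, from which the rest of arithmetic is definable.

An *$m$-formula* is a first-order formula over this structure that may also contain free predicate variables of order $m+1$. A relation is *$m$-elementary* if an $m$-formula defines it without parameters. Thus $0$-elementary means arithmetical, and $1$-elementary means analytical.

We use the standard coding of higher-order arithmetic. Let $\tau_0=\iota$ and $\tau_{i+1}=\tau_i\to o$. Objects of order at most $m$, and finite sequences of them, are coded by elements of $[\![\tau_m]\!]$. For $m=0$ one uses Gödel numbers. For $m>0$ one codes a number by a singleton, a relation by the set of codes of its tuples, and a sequence by a tagged union. Consequently, an $m$-formula can quantify over finite trees labelled with objects of finitely many sorts. Also, all quantifiers can be replaced by quantifiers over $\tau_0,\dots,\tau_m$.

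**Definition 4.1.** An *$m$-operator* is a map $\Phi(X)=\{\bar d\mid\varphi(X,\bar d)\}$ on the relations of some type of order at most $m+1$, where $\varphi$ is an $m$-formula. It is *positive* if $X$ occurs only positively in $\varphi$. Its *stages* are
$$\Phi^\alpha=\bigcup_{\beta<\alpha}\Phi(\Phi^\beta).$$
$\mathrm{Ind}(m,\lambda)$ is the class of sets $\{x\in\mathbb N\mid\exists\bar d\,(\chi(x,\bar d)\wedge\bar d\in\Phi^\lambda)\}$, where $\Phi$ is an $m$-operator and $\chi$ is an $m$-formula.

**Theorem 4.1.** *For all $m\ge0$, $k\ge m+2$ and $n\ge1$,*
$$\mathrm{Str}(m,k,n)=\mathrm{Ind}\big(m,\ \omega_{k-m-1}(n)\big).$$

For $m=0$, the right-hand side is a level of the hyperarithmetical hierarchy. Identify the ordinals below $\varepsilon_0$ with the codes of their Cantor normal forms. Writing $Z'$ for the Turing jump of $Z$, let
$$\emptyset^{(\alpha)}=\{\langle\beta,x\rangle\mid\beta<\alpha,\ x\in(\emptyset^{(\beta)})'\}.$$

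**Proposition 4.1.** *For every limit ordinal $\lambda<\varepsilon_0$, $\mathrm{Ind}(0,\lambda)$ is the class of sets r.e. in $\emptyset^{(\lambda)}$.*

**Corollary 4.1.** *For $k\ge2$ and $n\ge1$, the definitional programs of order at most $k$ with $n+1$ strata define exactly the sets r.e. in $\emptyset^{(\omega_{k-1}(n))}$. Hence a set is defined by some stratified definitional program iff it is recursive in $\emptyset^{(\alpha)}$ for some $\alpha<\varepsilon_0$.*

In the next two sections, we fix $m\ge0$, $k\ge m+2$ and $n\ge1$, and we let $\lambda=\omega_{k-m-1}(n)$.

## 5 The Lower Bound

In this section we construct a program for a given set in $\mathrm{Ind}(m,\lambda)$. The usual translation of formulas into rules spends a stratum on every negation. We instead translate formulas into *terms*.

The following rules define the relation $z=x\cdot y+u$:
$$\begin{aligned}
\mathsf{mac}\ X\,Y\,U\,Z&\leftarrow X\approx0,\ U\approx Z.\\
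\mathsf{mac}\ X\,Y\,U\,Z&\leftarrow U\approx s(U'),\ Z\approx s(Z'),\ \mathsf{mac}\ X\,Y\,U'\,Z'.\\
\mathsf{mac}\ X\,Y\,U\,Z&\leftarrow X\approx s(X'),\ U\approx0,\ \mathsf{mac}\ X'\,Y\,Y\,Z.
\end{aligned}$$
A *logical constant* is $\mathsf{mac}$, or a constant $c$ with a single rule of one of the forms
$$c\,\bar R\leftarrow H\,\bar V,\qquad c\,G\,\bar Z\leftarrow{\sim}(G\,\bar Z),\qquad c\,G\,G'\,\bar Z\leftarrow G\,\bar Z,\ G'\,\bar Z,\qquad c\,G\,\bar Z\leftarrow G\,\bar Z\,V.$$
In the first form, the entries of $\bar V$ are among $\bar R$, and $H$ is either $\mathsf{mac}$ or among $\bar R$. We require $c$ to have order at most $m+2$, and the existential variable $V$ to have order at most $m$. All logical constants fit in one stratum.

**Lemma 5.1.** *Let $\varphi(\bar Y,\bar Z)$ be an $m$-formula, where the variables $\bar Z$ have order at most $m$. There is a term $g[\bar Y]$, built from $\bar Y$ and logical constants, such that $g[\bar Y]\,\bar Z$ is equivalent to $\varphi$.*

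Now let $\Phi$ be an $m$-operator on the type $\sigma_1$, and let $\sigma_{j+1}=\sigma_j\to\sigma_j$. The order of $\sigma_j$ is at most $m+j$.

**Definition 5.1.** An element $d\in[\![\sigma_j]\!]$ *represents* the ordinal $\alpha$ if:

- $j=1$ and $d=\Phi^\alpha$; or
- $j=2$ and, for all $\beta$, $d$ maps representations of $\beta$ to representations of $\beta+\alpha$; or
- $j\ge3$ and, for all $\beta$, $d$ maps representations of $\beta$ to representations of $\beta\cdot\omega^\alpha$.

An element may represent several ordinals.

**Lemma 5.2.** *If $j\ge2$ and $d\in[\![\sigma_j]\!]$ represents $\alpha$, then the union $\bigcup_{i<\omega}d^i$ of its iterates represents $\alpha\cdot\omega$.*

Let $\ell=k-m\ge2$. For $3\le j\le\ell$, we put a constant $\mathsf{it}_j:\sigma_j$ in stratum $1$, with the rules
$$\mathsf{it}_j\,F\,Y\,\bar Z\leftarrow Y\,\bar Z,\qquad\quad \mathsf{it}_j\,F\,Y\,\bar Z\leftarrow\mathsf{it}_j\,F\,(F\,Y)\,\bar Z.\tag{1}$$
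Let $g[Y]$ be a term for $Y\cup\Phi(Y)$, as given by Lemma 5.1. Let $u_1[Y]$ be $g[Y]$ if $\ell=2$, and $\mathsf{it}_\ell\,Y$ otherwise. For $2\le i\le n+1$, we put a constant $u_i:\sigma_\ell$ in stratum $i$, write $u_i[Y]$ for $u_i\,Y$, and add the rules
$$u_i\,Y\,\bar Z\leftarrow Y\,\bar Z,\qquad\quad u_i\,Y\,\bar Z\leftarrow u_i\,(u_{i-1}[Y])\,\bar Z.\tag{2}$$
Each $\mathsf{it}_j$ represents $1$, and $u_{n+1}$ represents $\omega^n$. Every step down from $\sigma_\ell$ to $\sigma_2$ then contributes one exponential.

**Theorem 5.1.** *$\mathrm{Ind}(m,\lambda)\subseteq\mathrm{Str}(m,k,n)$. Moreover, the defining program can be chosen so that every body has at most one recursive literal and no constant occurs in a negated atom.*

In particular, the strata of these programs are forced by (S3) alone.

## 6 The Upper Bound

We now show that no program does better. Fix a stratified program $\mathsf P$ of order at most $k$ and quantifier order at most $m$, with model $M$. We consider only the finitely many types that occur in $\mathsf P$, together with their components.

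We add a *name* for every object of such a type of order at most $m$. The names of individuals are the numerals, and names do not count as constants. In this section, terms are built by application from constants, names, and predicate variables of order less than $k$. A term is *ground* if it contains no variables.

An *instance* of a rule is obtained by replacing the head variables by terms and the existential variables by names, so that all equalities become true. The equalities are then deleted.

**Definition 6.1.** The *unfoldings* of an atom $A$ whose head symbol is a constant are finite sets of literals, defined inductively as follows. Let $A\leftarrow A_1,\dots,A_a,L_1,\dots,L_b$ be an instance of a rule, where the $A_i$ come from the recursive literals of the rule and the $L_i$ from the others. If each $D_i$ is an unfolding of $A_i$, then $D_1\cup\dots\cup D_a\cup\{L_1,\dots,L_b\}$ is an unfolding of $A$. A *side atom* of $A$ is an atom $B$ such that $B$ or ${\sim}B$ belongs to an unfolding of $A$.

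Whether a literal is unfolded depends on the rule, and not on the terms substituted into it. This is why unfolding commutes with substitution.

**Lemma 6.1.** *Let $A=p\,\bar t$ be an atom.*

1. *Under any assignment to its variables, $A$ is true in $M$ iff all literals of some unfolding of $A$ are true in $M$.*
2. *For every substitution $\theta$, the unfoldings of $A\theta$ are the sets $D\theta$, where $D$ is an unfolding of $A$.*
3. *Every variable of a side atom of $A$ occurs in $\bar t$. Every constant of a side atom occurs in $\bar t$ or has stratum less than $S(p)$.*

A side atom can be much larger than the atom that it comes from. To bound the depth of repeated unfolding, we introduce a relation $\vdash^\alpha_r$. Intuitively, $\vdash^\alpha_r A$ says that $A$ can be evaluated in $\alpha$ rounds if functions of order at most $r$ may be evaluated separately from their arguments.

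A *saturation* of a predicate term $t$ is an atom $t\,\bar a$ in which every entry of $\bar a$ is a variable or a name. An atom is its own only saturation, and a numeral has none.

**Definition 6.2.** For $r\ge1$, we define $\vdash^\alpha_r$ by recursion on $\alpha$. For a term $t$, $\vdash^\alpha_r t$ means that $\vdash^\alpha_r B$ for every saturation $B$ of $t$. We write $\vdash^{<\alpha}_r t$ if $\vdash^\beta_r t$ for some $\beta<\alpha$. For an atom $A$, we have $\vdash^\alpha_r A$ iff $\alpha\ge1$ and one of the following holds:

- **(V)** $A=h\,\bar t$, where $h$ is a variable or a name, and $\vdash^{<\alpha}_r t_i$ for all $i$;
- **(U)** the head symbol of $A$ is a constant, and $\vdash^{<\alpha}_r B$ for every side atom $B$ of $A$;
- **(C)** $A=t\,\bar t$, where $\mathrm{ord}(t)\le r$, $\vdash^{<\alpha}_r t$, and $\vdash^{<\alpha}_r t_i$ for all $i$.

Clearly, $\vdash^\alpha_r t$ is preserved when $\alpha$ increases. The next two lemmas follow the pattern of Tait (1965).

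**Lemma 6.2.** *Let $\theta$ be a substitution such that, for each variable $R$, either $R\theta$ is a variable or a name, or $\mathrm{ord}(R)\le r$ and $\vdash^\beta_r R\theta$. If $\vdash^\alpha_r t$, then $\vdash^{\beta+\alpha}_r t\theta$.*

**Lemma 6.3.** *If $\vdash^\alpha_{r+1}t$, then $\vdash^{2^\alpha}_r t$.*

We first bound each stratum with $r=k-1$, and only afterwards lower $r$ to $m+1$. In this way the number of exponentials does not depend on the number of strata.

**Proposition 6.1.** *Every set in $\mathrm{Str}(m,k,n)$ is defined by a constant $q$ of a stratified program, of order at most $k$ and quantifier order at most $m$, such that $\vdash^{<\lambda}_{m+1}B$ for every numeral $x$ and every side atom $B$ of $q\,x$.*

The remaining uses of (C) have arguments of order at most $m$, whose values an $m$-formula can guess. This turns the bound into an inductive definition. Write $x^*\in[\![\tau_m]\!]$ for the code of the one-element sequence $\langle x\rangle$.

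**Theorem 6.1.** *For every $W\in\mathrm{Str}(m,k,n)$, there is a positive $m$-operator $\mathcal E$ on the type $\tau_m\to o$ such that $W=\{x\mid x^*\in\mathcal E^\mu\}$ for all $\mu\ge\lambda$.*

Theorems 5.1 and 6.1 together prove Theorem 4.1.

## 7 The Limits of Stratification

In this section we derive two separation theorems. The first compares all the classes covered by Theorem 4.1.

**Theorem 7.1.** *Let $k\ge m+2$, $k'\ge m'+2$ and $n,n'\ge1$. If $(m,k,n)$ is lexicographically smaller than $(m',k',n')$, then $\mathrm{Str}(m,k,n)\subsetneq\mathrm{Str}(m',k',n')$.*

In this range, therefore, any number of strata can be reduced to two at the cost of one order, and the converse trade is impossible.

The second theorem shows that (S3) excludes programs that have a two-valued well-founded model and are strictly more expressive.

**Theorem 7.2.** *For every $m\ge0$, there is a program of order $m+2$ and quantifier order $m$ such that:*

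1. *it has an assignment of strata that satisfies (S1) and (S2), and that satisfies (S3) in all rules but one;*
2. *its well-founded model is two-valued;*
3. *it defines a set that no stratified program of quantifier order at most $m$ defines, whatever its order and number of strata.*

The offending rule is $\mathsf{fix}\,Z\leftarrow\mathsf{op}\ \mathsf{fix}\ Z$. Bogaerts et al. use a rule of the same shape for the grounded extension of an argumentation framework $(A,E)$, which is the least set containing every argument that it defends. Over the natural numbers, their program cannot be stratified while remaining definitional.

**Corollary 7.1.** *No stratified definitional program has a constant that maps every computable argumentation framework on $\mathbb N$ to its grounded extension. Moreover, some second-order program with two strata and one existential predicate variable defines a set that no stratified definitional program defines.*

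## 8 Related and Future Work

The closest result in logic programming is the classification of Apt and Blair (1990), of which Corollary 4.1 is the higher-order counterpart. Blair et al. (1995) showed that *locally* stratified first-order programs define all hyperarithmetical sets. By Corollary 4.1, stratified definitional programs of arbitrary order lie strictly between these two first-order classes.

The results that we know of on the expressive power of Definition 3.2 concern finite databases. There, neither stratification nor the absence of existential predicate variables reduces the power of the well-founded semantics at orders $k\ge2$ (Charalambidis et al. 2025). Allowing only one recursive literal per body, on the other hand, leads from time classes to space classes (Charalambidis et al. 2026). Over the natural numbers, the first two restrictions do reduce the power (Theorem 7.2 and Corollary 7.1), while the third is harmless in the range of Theorem 4.1.

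Our methods come from proof theory. The ordinal $\varepsilon_0$ plays the same role for Gödel's system $T$ with an unbounded search operator, as shown by Feferman (see Avigad and Feferman 1998). The second sentence of Corollary 4.1 is an analogue of that result. Trading a type level for an ordinal exponential goes back to Tait (1965) and Schwichtenberg (1975). Schwichtenberg and Wainer (1975) studied infinite terms relative to functionals of higher type. The format of Definition 6.2 is modelled on Beckmann (2001). Representing ordinals by typed iterators is also a known technique (see Danner 1999), as are the universal inductions of Appendix D (Moschovakis 1974).

Logic programs have no recursor, and their recursion need not terminate. What we add is that (S3) nevertheless makes an ordinal analysis possible, through Lemma 6.1. We also obtain matching bounds in the order, the quantifier order and the number of strata simultaneously.

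Theorem 4.1 does not give exact classes for a single stratum or for $k=m+1$. It would also be interesting to find decidable relaxations of (S3) that still guarantee a two-valued well-founded model, and whose definitional programs correspond to recursive ordinals above $\varepsilon_0$.

## Appendix A. Proofs of Sections 3 and 4

We begin with an auxiliary lemma, which is used again in Appendix D. We write $I_j$ for the part of an interpretation $I$ in stratum $j$.

**Lemma A.1.** *Assign strata to the constants of any program $\mathsf P$. Let $(I,J)$ be a three-valued stable model such that $I$ and $J$ agree below stratum $j$. Suppose that $F$ is monotone and that the part of $A_{\mathsf P}(X,Y)$ in stratum $j$ is $(F(X_j),F(Y_j))$ whenever $X\le Y$ both agree with $I$ below $j$. Then $I_j=J_j=\mathrm{lfp}\,F$.*

*Proof.* Since $(I,J)$ is a fixpoint of $A_{\mathsf P}$, $I_j$ is a fixpoint of $F$, so $\mathrm{lfp}\,F\le I_j$. Let $X$ be $I$ with stratum $j$ replaced by $\mathrm{lfp}\,F$. Then $A_{\mathsf P}(X,J)_1\le A_{\mathsf P}(I,J)_1=I$, and $A_{\mathsf P}(X,J)_1$ equals $\mathrm{lfp}\,F$ in stratum $j$. So $X$ is a pre-fixpoint of $A_{\mathsf P}(\cdot,J)_1$. Hence $I\le X$ and $I_j=\mathrm{lfp}\,F$.

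Let $Y$ be $J$ with stratum $j$ replaced by $\mathrm{lfp}\,F$. Then $I\le Y\le J$. Also, $A_{\mathsf P}(I,Y)_2$ is at most $J$ and equals $\mathrm{lfp}\,F$ in stratum $j$. So $Y$ is a pre-fixpoint of $A_{\mathsf P}(I,\cdot)_2$, and $J\le Y$. ∎

**Proof of Proposition 3.1.** Let $(I,J)$ be a three-valued stable model. We proceed by induction on $j$, assuming that $I$ and $J$ agree below $j$. Let $X\le Y$ agree with them there.

In a rule of stratum $j$, the non-recursive literals and the arguments of the recursive literals contain only constants of lower strata. They therefore take their two-valued meanings, independently of $X_j$ and $Y_j$. A recursive literal is certainly true iff its tuple of arguments is in $X_j$, and possibly true iff it is in $Y_j$. So Lemma A.1 applies with $F=T_j$. Since bodies are finite, $T_j$ preserves unions of chains, and its least fixpoint is $\bigcup_iT_j^i(\emptyset)$. ∎

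**Proof of Proposition 4.1.** We use the facts that $\emptyset^{(\alpha+1)}\equiv_T(\emptyset^{(\alpha)})'$ and that $\emptyset^{(\beta)}\le_T\emptyset^{(\alpha)}$ for $\beta\le\alpha$, both uniformly.

Let $\Phi$ be a $0$-operator. For some finite $c\ge1$, the relation $X\cup\Phi(X)$ is recursive in the $c$-th jump of $X$, uniformly in $X$. By effective transfinite recursion, $\Phi^\beta\le_T\emptyset^{(c\cdot\beta+1)}$ uniformly in $\beta<\lambda$. Indeed, a successor step costs $c$ jumps. At a limit $\beta$, we have $c\cdot\gamma+1<\beta=c\cdot\beta$ for all $\gamma<\beta$. So $\Phi^\beta=\bigcup_{\gamma<\beta}\Phi^\gamma$ is r.e. in $\emptyset^{(\beta)}$, and hence recursive in $\emptyset^{(\beta+1)}$. The same argument shows that $\Phi^\lambda$ is r.e. in $\emptyset^{(\lambda)}$. Arithmetical relations are recursive in $\emptyset^{(\lambda)}$, so every set in $\mathrm{Ind}(0,\lambda)$ is r.e. in $\emptyset^{(\lambda)}$.

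Conversely, let $e_0$ be the index of an oracle machine that always halts. Consider the $0$-operator
$$\Phi(X)=\big\{\langle\alpha,x\rangle\ \big|\ \langle\beta,e_0\rangle\in X\text{ for all }\beta<\alpha,\text{ and }x\in\{\langle\beta,y\rangle\in X\mid\beta<\alpha\}'\big\}.$$
We have $\Phi(\emptyset^{(\gamma)})=\emptyset^{(\gamma+1)}$, so $\Phi^\gamma=\emptyset^{(\gamma)}$ for all $\gamma<\varepsilon_0$.

Let $W$ be the domain of machine $e$ with oracle $\emptyset^{(\lambda)}$. For $\beta<\lambda$, compute an index $f(\beta,x)$ of a machine that simulates $e$ on $x$, but diverges on any query $\langle\gamma,y\rangle$ with $\beta\le\gamma<\lambda$. The oracles $\emptyset^{(\beta)}$ and $\emptyset^{(\lambda)}$ agree on all other queries. A halting run makes finitely many queries, and $\lambda$ is a limit. Hence $x\in W$ iff $\langle\beta,f(\beta,x)\rangle\in\Phi^\lambda$ for some $\beta<\lambda$. ∎

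## Appendix B. Proofs of Section 5

**Proof of Lemma 5.1.** Write $\varphi$ using $\neg$, $\wedge$ and $\exists$, with fresh bound variables. We use induction on $\varphi$, for all $\bar Z$, and take a fresh constant $c$ at each step.

- For an atomic formula $H\,\bar V$, use the rule $c\,\bar Y\,\bar Z\leftarrow H\,\bar V$ and the term $c\,\bar Y$.
- For $\neg\psi$, use the second form of rule and the term $c\,g_\psi$.
- For $\psi\wedge\psi'$, use the third form and the term $c\,g_\psi\,g_{\psi'}$.
- For $\exists V\,\psi$, use the fourth form and the term $c\,g_\psi$, where $g_\psi$ is constructed for the list $\bar Z,V$.

In each case, the equivalence follows from Proposition 3.1. The terms $g_\psi$ have order at most $m+1$, so $c$ has order at most $m+2$. ∎

**Proof of Lemma 5.2.** We first show, by induction on $j\ge1$, that if each $d_i$ represents $\alpha_i$, then $\bigcup_id_i$ represents $\sup_i\alpha_i$. For $j=1$, this follows from the definition of the stages. For $j\ge2$, unions are computed pointwise, and the maps $\alpha\mapsto\beta+\alpha$ and $\alpha\mapsto\beta\cdot\omega^\alpha$ preserve nonempty suprema. So the induction hypothesis applies.

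For $j\ge2$, the identity represents $0$. If $d$ and $d'$ represent $\alpha$ and $\alpha'$, then $d'\circ d$ represents $\alpha+\alpha'$, by associativity and the identity $\omega^\alpha\cdot\omega^{\alpha'}=\omega^{\alpha+\alpha'}$. Thus $d^i$ represents $\alpha\cdot i$, and the union represents $\alpha\cdot\omega$. ∎

**Proof of Theorem 5.1.** Let the set be given by $\Phi$ and $\chi$. Take the rules (1) and (2), and place all logical constants in stratum $1$.

By Proposition 3.1, $\mathsf{it}_j$ denotes the map $f\mapsto\bigcup_if^i$, which represents $1$ by Lemma 5.2. The map $Y\mapsto g[Y]$ also represents $1$. Likewise, $u_i$ denotes the union of the iterates of $Y\mapsto u_{i-1}[Y]$. By induction, it represents $\omega^{i-1}$.

We next choose variable-free terms $e_j:\sigma_j$, for $1\le j<\ell$, whose constants lie in stratum $1$. Let $e_1$ be a constant without rules; it represents $0$. For $j\ge3$, let $e_j=\mathsf{it}_j$.

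If $\ell\ge3$, we also need a term $e_2$ denoting $Y\mapsto g[Y]$. We follow the construction of $g$. If $g=c\,Y$, put $\hat g=c$. If $g=c\,g_1\cdots g_a$ with $a\in\{1,2\}$ comes from a connective or a quantifier, put $\hat g=\mathsf{app}\ c\ \hat g_1\cdots\hat g_a$. Here $\mathsf{app}$ is a fresh constant of stratum $1$ with the rule
$$\mathsf{app}\ C\,F_1\cdots F_a\,Y\,\bar Z\leftarrow C\,(F_1\,Y)\cdots(F_a\,Y)\,\bar Z.$$
Its order is at most $m+3\le k$. Then $e_2=\hat g$ denotes the required map, and so it represents $1$.

The constant $u_{n+1}:\sigma_\ell$ represents $\omega_1(n)$. For $j\ge3$, applying a representation of $\alpha$ of type $\sigma_j$ to $e_{j-1}$ yields a representation of $\omega^\alpha$. So $u_{n+1}\,e_{\ell-1}\cdots e_2$ represents $\omega_{\ell-1}(n)=\lambda$, and applying it to $e_1$ yields $\Phi^\lambda$.

Let $g_\chi$ be the term of Lemma 5.1 for $\chi$, with $\bar Y$ empty. The set is defined by the following rule of stratum $n+1$:
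$$q\,X\leftarrow g_\chi\,X\,\bar Z,\ \ u_{n+1}\,e_{\ell-1}\cdots e_1\,\bar Z.$$
This rule satisfies (S3) because $n+1\ge2$. All constants have order at most $m+\ell=k$, and all existential variables have order at most $m$. Each displayed rule has at most one recursive literal, and the only negated atoms have the form $G\,\bar Z$. ∎

## Appendix C. Proofs of Section 6

**Proof of Lemma 6.1.** (1) If an unfolding is true, then $A$ is true, by induction on Definition 6.1, because $M$ satisfies every rule.

For the converse, let $j=S(p)$. We prove the following by induction on $i$, for all atoms $p'\,\bar t'$ with $S(p')=j$: if the tuple of values of $\bar t'$ in $M$ belongs to $T^i_j(\emptyset)(p')$, then $p'\,\bar t'$ has a true unfolding. This suffices by Proposition 3.1.

Choose a rule, and values for its existential variables, that produce this tuple from $T_j^{i-1}(\emptyset)$. These values have names, which give an instance with head $p'\,\bar t'$. In the rule, the non-recursive literals and the arguments of the recursive literals contain only constants of lower strata. So the non-recursive literals of the instance are true in $M$, and the induction hypothesis applies to the recursive ones. Combining their unfoldings gives a true unfolding.

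(2) The head variables of a rule are distinct, and $\theta$ does not affect names. Hence the instances of a rule with head $A\theta$ are exactly the $\theta$-images of its instances with head $A$, and the same positions are recursive in both. Each inclusion now follows by induction on Definition 6.1.

(3) In an instance with head $p\,\bar t$, the non-recursive literals and the arguments of the recursive literals are built from $\bar t$, names, and constants of strata below $S(p)$. The claim follows by induction on Definition 6.1. ∎

We will repeatedly *generalize* a tuple of terms. This means replacing its entries of predicate type by distinct fresh variables and keeping its numerals.

**Proof of Lemma 6.2.** We use induction on $\alpha$, for all $t$ and $\theta$. First let $t$ be an atom. A premise with index $\alpha'<\alpha$ has, after substitution, index $\beta+\alpha'<\beta+\alpha$.

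If $t$ is obtained by (C), apply (C) again. If it is obtained by (U), apply (U) again, using Lemma 6.1(2). Suppose that $t=h\,\bar t$ is obtained by (V). If $h\theta$ is a variable or a name, apply (V). Otherwise $\mathrm{ord}(h\theta)\le r$ and $\vdash^\beta_r h\theta$. Since $\alpha\ge1$, we have $\beta<\beta+\alpha$, so (C) applies.

Now let $t$ be any term, and let $(t\theta)\,\bar a$ be a saturation of $t\theta$. Generalize $\bar a$ to $\bar b$. Let $\theta'$ send the fresh variables back to the entries of $\bar a$ and agree with $\theta$ elsewhere. Then $\theta'$ satisfies the hypothesis, $\vdash^\alpha_r t\,\bar b$, and $(t\,\bar b)\theta'=(t\theta)\,\bar a$. The case of atoms gives the result. ∎

**Proof of Lemma 6.3.** We use induction on $\alpha$, and it suffices to treat atoms. The cases (V) and (U) are immediate, because $\alpha\mapsto2^\alpha$ is strictly increasing.

Suppose that $t\,\bar t$ is obtained by (C). Its finitely many premises have a common index $\beta<\alpha$. By the induction hypothesis, $\vdash^{2^\beta}_r t$ and $\vdash^{2^\beta}_r t_i$ for all $i$. Generalize $\bar t$ to $\bar b$, so that $\vdash^{2^\beta}_r t\,\bar b$. The fresh variables have order at most $r$, because $\mathrm{ord}(t)\le r+1$. By Lemma 6.2, $\vdash^{2^\beta+2^\beta}_r t\,\bar t$. Finally, $2^\beta+2^\beta=2^{\beta+1}\le2^\alpha$. ∎

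To establish Proposition 6.1, we need two auxiliary lemmas. Let the *depth* $|t|$ of a term be $0$ for a numeral, and $1+\max_i|t_i|$ for a predicate term with head symbol $h$ and arguments $\bar t$.

**Lemma C.1.** *If $h$ is a variable or a name, then $\vdash^{\mathrm{ord}(h)}_r h$. If $\gamma\ge k$ and $\vdash^\gamma_{k-1}p$ for every constant $p$ of $t$, then $\vdash^{\gamma\cdot|t|}_{k-1}t$.*

*Proof.* The first claim follows from (V), by induction on the order. For the second, use induction on $t$; numerals are trivial. Let $t=h\,\bar t$, where $h$ is the head symbol. We have $\vdash^\gamma_{k-1}h$, by assumption or by the first claim. Generalize $\bar t$ to $\bar b$. Every saturation of $h\,\bar b$ is a saturation of $h$, so $\vdash^\gamma_{k-1}h\,\bar b$. Now apply Lemma 6.2 with $\beta=\gamma\cdot\max_i|t_i|$. ∎

**Lemma C.2.** *If $k=m+2$ and $p$ lies in the lowest stratum, then $M(p)$ is defined by an $m$-formula $\varphi_p(\bar R)$.*

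*Proof.* Replace the individual variables of $p\,\bar R$ by the numerals of their values. By Lemma 6.1(1), the resulting atom is true iff it has a true unfolding. Being an unfolding is witnessed by a finite tree of rule instances, so it is $m$-elementary.

By Lemma 6.1(3), the literals of an unfolding contain no constants. All their head symbols are names or among $\bar R$, and hence have order at most $m+1$. So every subterm that occurs as an argument has order at most $m$.

An $m$-formula can therefore guess a value for each of these finitely many subterms. Numerals receive their own values. Suppose that $h\,\bar t$ receives $d$, and that $\bar t$ receives $\bar d$. The formula checks that $\forall\bar e\,(d\,\bar e\leftrightarrow h\,\bar d\,\bar e)$, distinguishing finitely many cases according to the type of $h$ and to whether $h$ is a name or a particular $R_i$. Only the correct values pass these checks. The formula then checks the literals themselves in the same way. ∎

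**Proof of Proposition 6.1.** Take a program with strata $1,\dots,n+1$ that defines the set by a constant $q$. We use the following observation.

$(*)$ Let $\gamma\ge k$, and suppose that $\vdash^\gamma_{k-1}p'$ for all constants $p'$ of strata below $j$. If $S(p)=j$, then every side atom of a saturation of $p$ satisfies $\vdash^{<\gamma\cdot\omega}_{k-1}$, and $\vdash^{\gamma\cdot\omega}_{k-1}p$.

The first part follows from Lemmas 6.1(3) and C.1, and the second from (U).

*Case $k\ge m+3$.* Starting from $\gamma=k$, $(*)$ gives $\vdash^{\omega^j}_{k-1}p$ whenever $S(p)\le j$. Hence every side atom $B$ of $q\,x$ satisfies $\vdash^\alpha_{k-1}B$ for some $\alpha<\omega^{n+1}$.

Apply Lemma 6.3 exactly $k-m-2$ times. From $2^{\omega\cdot\delta}=\omega^\delta$, we get $2^{\omega^{n+1}}=\omega_2(n)$. For $i\ge2$, we have $\omega\cdot\omega_i(n)=\omega_i(n)$, because $n\ge1$. So $2^{\omega_i(n)}=\omega_{i+1}(n)$. The resulting index is therefore less than $\omega_{k-m-1}(n)=\lambda$.

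*Case $k=m+2$.* Here $k-1=m+1$ and $\lambda=\omega^n$, so we must save one factor of $\omega$. By Lemmas C.2 and 5.1, we can replace the rules of each constant $p$ of stratum $1$ by a single equivalent rule $p\,\bar R\leftarrow g_p[\bar R]$. We put the fresh logical constants in a new stratum $0$. By Proposition 3.1, the old constants keep their meanings.

A side atom of a saturation of a logical constant is a saturation of a variable or a name. By Lemma C.1 and (U), every logical constant $c$ therefore satisfies $\vdash^k_{k-1}c$. If $S(p)=1$, the only side atom of a saturation $p\,\bar a$ is $g_p[\bar a]$, whose depth is bounded independently of $\bar a$. By Lemma C.1 and (U), there is a finite $\gamma\ge k$ such that $\vdash^\gamma_{k-1}p$ for all $p$ in strata $0$ and $1$.

Now $(*)$ gives $\vdash^{\omega^{j-1}}_{k-1}p$ for $S(p)=j\ge2$. It also shows that every side atom of $q\,x$ satisfies $\vdash^{<\omega^n}_{k-1}$. ∎

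**Proof of Theorem 6.1.** Take the program and the constant $q$ given by Proposition 6.1. Let $X$ be a set of ground literals. For a ground term $t$ of order at most $m$ and a name $c$ of the same type, we define $t\Downarrow_Xc$ as follows. At type $\iota$, it means $t=c$. At a predicate type, it means that for every tuple $\bar e$ of names that saturates $c$, the set $X$ contains $t\,\bar e$ if $c\,\bar e$ is true, and contains ${\sim}(t\,\bar e)$ if $c\,\bar e$ is false.

Let $\mathcal E(X)$ consist of the following ground literals:

- **(E1)** every true literal whose atom is a name applied to names;
- **(E2)** for each $A$ whose head symbol is a constant: the literal $A$, if some unfolding of $A$ is contained in $X$; and the literal ${\sim}A$, if every unfolding of $A$ has a member whose complement is in $X$;
- **(E3)** the literal $t\,\bar t$, if $\mathrm{ord}(t)\le m+1$ and there are names $\bar c$ such that $t_i\Downarrow_Xc_i$ for all $i$ and $t\,\bar c\in X$; and likewise the literal ${\sim}(t\,\bar t)$, with ${\sim}(t\,\bar c)\in X$.

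Code the literal $q\,x$ by $x^*$, and all other literals by longer sequences. Only finitely many types are involved, and being an unfolding is $m$-elementary. So $\mathcal E$ is a positive $m$-operator.

*Soundness.* Suppose that all literals in $X$ are true in $M$. Then $t\Downarrow_Xc$ implies that $c$ names the value of $t$. Together with Lemma 6.1(1), this shows that all literals in $\mathcal E(X)$ are true. Hence every stage contains only true literals.

*Completeness.* We claim that if $B$ is a ground atom and $\vdash^\alpha_{m+1}B$, then whichever of $B$ and ${\sim}B$ is true belongs to $\mathcal E^{\alpha+1}$. We use induction on $\alpha$. By the induction hypothesis, $X=\mathcal E^\alpha$ contains the true literal for every ground saturation of every premise.

- In case (U), the side atoms are ground by Lemma 6.1(3). So (E2) applies, by Lemma 6.1(1).
- In case (C), $B=t\,\bar t$ with $\mathrm{ord}(t)\le m+1$. Each $t_i$ has order at most $m$, so its value has a name $c_i$, and $t_i\Downarrow_Xc_i$. The atom $t\,\bar c$ is a ground saturation of $t$ with the same truth value as $B$. So (E3) applies.
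- In case (V), the head symbol $h$ is a name, since $B$ is ground. We argue as for (C), with $t=h$. The true literal for $h\,\bar c$ belongs to $\mathcal E^1\subseteq X$ by (E1).

If $x\in W$, then $q\,x$ has a true unfolding $D$. This set is finite and $\lambda$ is a limit. By Proposition 6.1 and completeness, $D\subseteq\mathcal E^\beta$ for some $\beta<\lambda$. Hence $q\,x\in\mathcal E^{\beta+1}\subseteq\mathcal E^\lambda$. If $x\notin W$, then $q\,x$ belongs to no stage, by soundness. ∎

## Appendix D. Proofs of Section 7

Fix $m$. Enumerate effectively the $m$-formulas $\varphi_e(X,y)$ that are in negation normal form, use only the sorts $\tau_0,\dots,\tau_m$, have $y:\tau_m$ free, and are positive in $X:\tau_m\to o$. Let $\Phi_e$ be the operator of $\varphi_e$. Every positive $m$-operator on $\tau_m\to o$ is among the $\Phi_e$. Put
$$K_\mu=\{e\in\mathbb N\mid e^*\in\Phi_e^\mu\}.$$
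By diagonalization, the complement of $K_\mu$ is not of the form $\{x\mid x^*\in\Phi_e^\mu\}$ for any $e$.

**Lemma D.1.** *There are a positive $m$-operator $\mathcal U$ on $\tau_m\to o$ and an $m$-formula $\chi$ such that, for every limit ordinal $\mu$, $K_\mu=\{e\mid\exists d\,(\chi(e,d)\wedge d\in\mathcal U^\mu)\}$.*

*Proof.* The operator acts on codes of triples $(e,\psi,a)$, where $\psi$ is a subformula of $\varphi_e$ and $a$ assigns values to its free variables other than $X$. Put $(e,\psi,a)$ in $\mathcal U(Z)$ in each of the following cases:

- $\psi$ is a literal without $X$ that is true under $a$;
- $\psi$ is $X\,v$, and $(e,\varphi_e,[y\mapsto a(v)])\in Z$;
- $\psi$ is a conjunction or a universal formula, and the triples of all its immediate instances are in $Z$;
- $\psi$ is a disjunction or an existential formula, and the triple of some immediate instance is in $Z$.

By induction on $\alpha$, using positivity, $(e,\psi,a)\in\mathcal U^\alpha$ implies that $\psi$ is true under $a$ when $X=\Phi_e^\alpha$. In particular, $(e,\varphi_e,[y\mapsto d])\in\mathcal U^\alpha$ implies $d\in\Phi_e^{\alpha+1}$.

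Conversely, let $c$ be a natural number greater than the depth of $\varphi_e$. We show by induction on $\alpha$ that $d\in\Phi_e^\alpha$ implies $(e,\varphi_e,[y\mapsto d])\in\mathcal U^{c\cdot\alpha}$. Suppose that $d\in\Phi_e(\Phi_e^\beta)$ with $\beta<\alpha$. By an inner induction on $i$, every instance of a subformula of depth $i$ that is true for $X=\Phi_e^\beta$ has its triple in $\mathcal U^{c\cdot\beta+i+1}$. This index is at most $c\cdot\beta+c\le c\cdot\alpha$.

Since $\mu$ is a limit, $c\cdot\mu=\mu$. So $e^*\in\Phi_e^\mu$ iff $(e,\varphi_e,[y\mapsto e^*])\in\mathcal U^\mu$. Let $\chi(e,d)$ say that $d$ codes this triple. ∎

**Proof of Theorem 7.1.** Let $\lambda=\omega_{k-m-1}(n)$. By Lemma D.1 and Theorem 5.1, $K_\lambda\in\mathrm{Str}(m,k,n)$. One more rule in a new stratum puts its complement in $\mathrm{Str}(m,k,n+1)$. By Theorem 6.1 and diagonalization, the complement is not in $\mathrm{Str}(m,k,n)$. Since $(m,k,n+1)$ is the lexicographic successor of $(m,k,n)$, it remains to prove the non-strict inclusions.

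Suppose that $m=m'$. The ordinal $\omega_{k-m-1}(n)$ increases with $(k,n)$ in lexicographic order, because $\omega_i(n)<\omega_i(\omega)=\omega_{i+1}(1)$. So it suffices to show that $\mathrm{Ind}(m,\lambda)\subseteq\mathrm{Ind}(m,\lambda')$ for $\lambda\le\lambda'<\varepsilon_0$.

Given $\Phi$, define an operator on pairs $(C,X)$, coded as single relations. It adds to $C$ every ordinal notation whose predecessors are all in $C$. It adds $\Phi(X)$ to $X$ as long as some notation below $\lambda$ is missing from $C$. At stage $\alpha<\varepsilon_0$, the set $C$ consists of the notations below $\alpha$, and $X=\Phi^{\min(\alpha,\lambda)}$. Thus $\Phi^\lambda$ can be read off stage $\lambda'$.

Suppose that $m<m'$. For an $m$-operator $\Phi$, the relation $\{(\beta,\bar d)\mid\beta\le\lambda,\ \bar d\in\Phi^\beta\}$ has order at most $m+1$. It is the unique solution of an $m$-formula expressing the recursion equation of the stages. So every set in $\mathrm{Ind}(m,\lambda)$ is $m'$-elementary. Such a set belongs to $\mathrm{Ind}(m',\lambda')$ for every $\lambda'\ge1$, by means of a constant operator. ∎

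**Proof of Theorem 7.2.** Choose a limit ordinal $\mu\ge\varepsilon_0$ such that $\mathcal U^\mu$ is the least fixpoint of $\mathcal U$. By Lemma 5.1, take terms $g[Y]$ for $\mathcal U(Y)$ and $g_\chi$ for the formula $\chi$ of Lemma D.1. Put their logical constants in stratum $1$, and add the following rules in strata $2$, $3$ and $4$, respectively:
$$\mathsf{op}\ Y\,Z\leftarrow g[Y]\,Z,\qquad \mathsf{fix}\ Z\leftarrow\mathsf{op}\ \mathsf{fix}\ Z,\qquad q\,X\leftarrow g_\chi\,X\,Z,\ \mathsf{fix}\ Z.$$
The program has order $m+2$ and quantifier order $m$. The only violation of Definition 3.2 is that of (S3) in the rule for $\mathsf{fix}$.

As in the proof of Proposition 3.1, the well-founded model is two-valued in strata $1$ and $2$, and $\mathsf{op}$ denotes $\mathcal U$. Suppose that $\mathsf{fix}$ has lower bound $d_1$ and upper bound $d_2$. Its completions are the relations between $d_1$ and $d_2$, and $\mathcal U$ is monotone. So the body of its rule is certainly true exactly on $\mathcal U(d_1)$, and possibly true exactly on $\mathcal U(d_2)$. By Lemma A.1, $\mathsf{fix}$ is two-valued and denotes $\mathcal U^\mu$. Applying the lemma once more shows that $q$ is two-valued and denotes $K_\mu$.

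Suppose that a stratified program of quantifier order at most $m$ defined $K_\mu$. Then the complement of $K_\mu$ would belong to some $\mathrm{Str}(m,k,n)$ with $k\ge m+2$ and $n\ge1$. Since $\mu\ge\varepsilon_0$, Theorem 6.1 would express it as $\{x\mid x^*\in\Phi_e^\mu\}$ for some $e$. This is impossible. ∎

**Proof of Corollary 7.1.** There is a computable argumentation framework $(A,E)$ whose grounded extension is $\Pi^1_1$-complete (Andrews and San Mauro 2025, Theorem 2). By Lemma 5.1 with $m=0$, the relations $A$ and $E$ are denoted by terms $g_A$ and $g_E$ over logical constants. Suppose that a stratified definitional program had a constant $\mathsf{grounded}$ as in the statement. Adding these logical constants, and the rule $q\,X\leftarrow\mathsf{grounded}\ g_A\,g_E\,X$ in a new top stratum, would define a $\Pi^1_1$-complete set. Such a set is not hyperarithmetical, which contradicts Corollary 4.1.

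For the second claim, write a $\Sigma^1_1$-complete set as $\{x\mid\exists Y\,\varphi(Y,x)\}$, where $Y:\iota\to o$ and $\varphi$ is arithmetical. With the term $g[Y]$ of Lemma 5.1, the rule $q\,X\leftarrow g[Y]\,X$ defines this set at order two and in two strata. The set is not hyperarithmetical, so Corollary 4.1 applies again. ∎
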